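\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bbox}{\hfill $\Box$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{{\bf A short proof of the zero bias concentration inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\footnotetext{AMS subject classifications: Primary 60E15, 60C05.}
\footnotetext{Key words and phrases: Stein's method, zero bias coupling, tail bounds.}

\begin{abstract}
Goldstein and I\c{s}lak proved three tail bounds, from three differential inequalities, for a centered random variable $Y$ with variance $\sigma^2$ that has a zero bias coupling bounded by $c$. We prove all three from one differential inequality and the estimate $1+u\le e^u$. The two bounds of Bernstein type are each a one line consequence of the Gaussian bound
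\[
\Prob(Y\ge t)\le \exp\left(-\frac{t^2}{2v}\right),\quad\mbox{where $v>0$ solves}\quad v=\sigma^2e^{ct/v}.
\]
The proof makes no assumption on the moment generating function, uses only a one sided bound on the coupling, and lowers the constant $10/3$ of the original theorem to $e$.
\end{abstract}

\section{Introduction}

Couplings from Stein's method can produce concentration inequalities where independence is not available. \cite{chatterjee} showed this for exchangeable pairs, \cite{gg} for size bias couplings, and \cite{gi} for zero bias couplings. The purpose of this note is to simplify the proof of the main result of the last of these works. For background, see \cite{blm} on concentration and \cite{cgs} on Stein's method.

Let $Y$ have mean zero and variance $\sigma^2\in(0,\infty)$. Following \cite{gr}, we say that $Y^*$ has the $Y$-zero bias distribution when
\begin{equation}\label{zb}
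\E[Yf(Y)]=\sigma^2\E[f'(Y^*)]
\end{equation}
for every absolutely continuous $f$ for which these expectations exist. This distribution has a density, so $f'(Y^*)$ is defined almost surely. We will need \eqref{zb} only for bounded Lipschitz functions.

\cite{gi} assume that $Y^*-Y$ is bounded by $c$ and that $m(s)=\E[e^{sY}]$ is finite on a suitable interval. They bound $m'(s)/m(s)$ in turn by
\begin{equation}\label{three}
\frac{\sigma^2s}{1-cs},\qquad \sigma^2s\,\frac{1+cs/2}{1-cs/2}\qquad\mbox{and}\qquad \sigma^2se^{cs},
\end{equation}
and each time integrate, apply Markov's inequality and substitute an explicit value of the parameter. The later proofs known to us follow the same plan. \cite{wiroonsri} carries out all three computations for approximate zero bias couplings, and Corollary 1 of \cite{aj} uses the first under a stochastic ordering hypothesis.

Here we show that the first two computations can be dropped. The optimal parameter for the third is the root of $\sigma^2\theta e^{c\theta}=t$. It has no elementary formula, but none is needed, as the equation itself gives both bounds of Bernstein type.

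Two ingredients of the proof are borrowed. The differential inequality is the third one in \eqref{three}, and we apply it to a truncated variable by the device used in the proof of Lemma 5.1 of \cite{cfs}. We truncate at the level $t$ of the tail being estimated, so that no limit has to be taken. A precedent in the size bias setting is the work of \cite{ab}, who removed the moment generating function hypothesis from the inequalities of \cite{gg} and derived them from a single sharper estimate.

Section \ref{main} states the theorem and compares it with the original, Section \ref{hoeffding} records a consequence for Hoeffding's statistic, and Section \ref{proofs} contains the proof.

\section{Main Result}\label{main}

\begin{theorem}\label{maintheorem}
Suppose that $Y$ has mean zero and variance $\sigma^2\in(0,\infty)$, and is coupled to a variable $Y^*$ with the $Y$-zero bias distribution so that $Y^*-Y\le c$ for some $c>0$.

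(a). For every $t\ge0$,
\begin{equation}\label{first}
\Prob(Y\ge t)\le\exp\left(-\frac{t^2}{2(\sigma^2+ct)}\right)
\end{equation}
and
\begin{equation}\label{second}
\Prob(Y\ge t)\le\exp\left(-\frac{t^2}{e\sigma^2+ct}\right).
\end{equation}

(b). For every $t>e$,
\begin{equation}\label{third}
\begin{split}
\Prob(Y\ge t)&\le\exp\left(-\frac tc\left(\log t-\log\log t-\frac{\sigma^2}{c}\right)\right)\\
&\le\exp\left(-\frac t{2c}\left(\log t-\frac{2\sigma^2}{c}\right)\right).
\end{split}
\end{equation}

If instead $Y-Y^*\le c$, then all of these bounds hold for $\Prob(Y\le-t)$.
\end{theorem}

This contains every assertion of Theorem 2.1 of \cite{gi}. There, \eqref{first} and \eqref{third} and their left tail versions are stated under additional finiteness conditions on $m(s)$. Inequality \eqref{second} and its left tail version are stated under such conditions together with $|Y^*-Y|\le c$, and with the larger constant $10/3$ in place of $e$.

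\begin{remark}
Like the earlier proofs, ours rests on the exponential Markov inequality, but it integrates one differential inequality rather than three. It has no use for the rational bounds in \eqref{three} and their restrictions on the range of $s$, for the trapezoid estimate of $e^y-e^x$, or for the calculation that produces the constant $10/3$. In part (b), an exact integration and the estimate of the resulting expression are replaced by a direct bound on the integrand.
\end{remark}

\section{Application to Hoeffding's statistic}\label{hoeffding}

Since the hypotheses have only been weakened, $e$ may replace $10/3$ in each application in Section 3 of \cite{gi}, including those to permutation distributions that are constant on cycle type. We spell out the uniform case.

For a real array $(a_{ij})_{1\le i,j\le n}$ and a uniform random permutation $\pi$ of $\{1,\ldots,n\}$, let $Y=\sum_{i=1}^na_{i\pi(i)}$ be the statistic of \cite{hoeffding}. Write $\mu_A$ and $\sigma_A^2$ for its mean and variance, and set
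\[
\|a\|=\max_{i,j}\Big|a_{ij}-\frac1n\sum_{k=1}^na_{ik}\Big|.
\]

\begin{theorem}
If $n\ge3$ and $\sigma_A^2>0$, then for every $t\ge0$,
\[
\Prob(|Y-\mu_A|\ge t)\le2\exp\left(-\frac{t^2}{e\sigma_A^2+8\|a\|t}\right).
\]
\end{theorem}

\noindent{\it Proof:} The construction for Theorem 2.1 of \cite{goldstein} gives a zero bias coupling with $|(Y-\mu_A)^*-(Y-\mu_A)|\le8\|a\|$. Apply \eqref{second} to each tail of $Y-\mu_A$. \bbox

\section{Proof of Main Result}\label{proofs}

\noindent\emph{Proof of Theorem \ref{maintheorem}:} Applying \eqref{zb} to $y\mapsto-f(-y)$ shows that $-Y^*$ has the $(-Y)$-zero bias distribution, so it suffices to treat the right tail. The case $t=0$ being trivial, fix $t>0$ and let
\[
W=\min(Y,t)\quad\mbox{and}\quad h(s)=\E[e^{sW}]\quad\mbox{for $s\ge0$.}
\]
Since $W$ is integrable and bounded above, $h$ is continuously differentiable on $[0,\infty)$ by dominated convergence. Note that $W\le Y$, and that $Y^*\le\min(Y+c,t)\le W+c$ on the event $\{Y^*<t\}$. Hence \eqref{zb} with $f(y)=e^{s\min(y,t)}$ gives
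\[
h'(s)=\E[We^{sW}]\le\E[Ye^{sW}]=\sigma^2s\,\E[e^{sY^*}{\bf 1}(Y^*<t)]\le\sigma^2se^{cs}h(s).
\]
Divide by $h(s)$ and integrate, using $h(0)=1$. As $\{Y\ge t\}=\{W\ge t\}$, Markov's inequality then yields, for every $\theta>0$,
\begin{equation}\label{key}
\Prob(Y\ge t)\le e^{-\theta t}h(\theta)\le\exp\left(-\theta t+\sigma^2\int_0^\theta se^{cs}\,ds\right).
\end{equation}

Part (a). The function $\theta\mapsto\sigma^2\theta e^{c\theta}$ increases continuously from $0$ to $\infty$ on $[0,\infty)$. Let $\theta$ be the point where it equals $t$, and put $v=\sigma^2e^{c\theta}$, so that $t=v\theta$. Bounding $e^{cs}$ by $e^{c\theta}$ in \eqref{key},
\[
\Prob(Y\ge t)\le\exp\left(-\theta t+\frac{v\theta^2}{2}\right)=\exp\left(-\frac{t^2}{2v}\right).
\]
Inequalities \eqref{first} and \eqref{second} follow, since $1+u\le e^u$ at $u=-c\theta$ and at $u=1-c\theta$ gives
\[
v-ct=\sigma^2e^{c\theta}(1-c\theta)\le\sigma^2
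\quad\mbox{and}\quad
2v-ct=\sigma^2e^{c\theta}(2-c\theta)\le e\sigma^2.
\]

Part (b). As in \cite{gi}, take $\theta=(\log t-\log\log t)/c$. Then $e^{c\theta}=t/\log t$, and $0<c\theta\le\log t$ because $t>e$. Bounding this time the factor $s$ by $\theta$,
\[
\int_0^\theta se^{cs}\,ds\le\frac{\theta e^{c\theta}}{c}\le\frac{t}{c^2},
\]
so \eqref{key} gives the first inequality of \eqref{third}. The second is $\log u\le u/2$ at $u=\log t$. \bbox

\end{document}
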